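# Minimax Rates for Proxy Causal Learning without First-Stage Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the error bound for estimating a dose-response curve from two proxies of an unobserved confounder. Bozkurt et al. (2026) bound the squared error by a final-stage term plus the smaller of two projected bridge errors. We show that projected errors can be avoided altogether. For bridges that combine arbitrary treatment-dependent heads with Hölder proxy features, we construct an estimator with squared error $\kappa+L/n+(L/n^2)^{2/\nu}$, up to logarithmic factors. Here $\kappa$ is an approximation error, $L$ is the entropy of the head and response classes, and $\nu\ge4$ measures the roughness of the proxy features. The treatment space is arbitrary, and no first-stage model, source condition or bound on ill-posedness is needed. A matching lower bound shows that both stochastic terms are optimal. We also show that, in the same model, no method can make either projected error small uniformly.

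## 1 Introduction and related work

Proxy causal learning corrects for hidden confounding using a treatment proxy $Z$ and an outcome proxy $W$. The causal response is recovered from an outcome bridge (Miao et al., 2018) or a treatment bridge (Cui et al., 2024). Each bridge solves an ill-posed conditional moment equation. Two-stage methods such as that of Xu et al. (2021) first regress features of one proxy on the other and then solve the fitted equation.

For continuous treatments, Wu et al. (2024) and Ham et al. (2026) obtain oracle smoothing rates by assuming product-rate conditions on the fitted bridges. Bozkurt et al. (2026) analyze the whole procedure and allow structured treatments. Their Theorem 5.1(iii) states that their estimator, DR-PCL-Net, satisfies
$$
\|\hat f^{\rm DR}-f\|^2_{L^2(\mathbb P_A)}=O_p\big(n^{-1}+\tilde\rho_3+\min\{\tilde\rho_h,\tilde\rho_\varphi\}\big).\tag{1}
$$
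Here $\tilde\rho_3$ is the final regression error, and $\tilde\rho_h,\tilde\rho_\varphi$ bound the projected bridge errors. Each of the last two contains a first-stage approximation error and unsquared Rademacher complexities. The right side is never of smaller order than $n^{-1/2}$.

More is known for a single average effect. Bennett et al. (2023) obtain root-$n$ inference under source and closedness conditions. Graham and Rotnitzky (2026) show that, without such regularity, bounded bridges need not give a pathwise differentiable target. The closest result to ours is due to Kallus et al. (2021). They show that a scalar effect can be estimated when both bridge classes are well specified, even if neither bridge is estimated consistently. Their bound is of first order in the complexity of the classes.

We obtain a second-order bound for the whole curve. The main difficulty is that exponentially many averages of the curve must be accurate at once. Raising the confidence of a scalar estimator to $1-e^{-L}$ by median-of-means would give a squared error of $(L/n)^{4/\nu}$. We reach $(L/n^2)^{2/\nu}$.

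Several ingredients are borrowed. Discarding interactions between two fine scales, and the threshold $\nu=4$, originate in the higher-order theory of Robins et al. (2008). Kong and Valiant (2018) use ordered products of observations to estimate matrix polynomials without bias. Clipped descent–ascent, analyzed by induction over the iterates, appears in Gorbunov et al. (2022). Our selection step follows Yatracos (1985) and Birgé (2006). A similar dependence on the confidence level is known in identity testing (Diakonikolas et al., 2018).

Our contributions are threefold. (i) We prove an error bound with no first-stage term, and show how to retain (1) whenever that bound is smaller. (ii) We prove that the new rate is minimax optimal up to logarithms, and that treatment-by-treatment guarantees cannot reach it. (iii) We prove that a bound through projected errors cannot even give uniform consistency in this model.

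## 2 Problem setup and target causal function

The data are $2n$ independent copies of $O=(Y,A,X,Z,W)$. The treatment $A$ and covariates $X$ take values in arbitrary measurable spaces. The target is $f(a)=\mathbb E\,Y^{(a)}$, and the norm of a curve is its $L^2(\mathbb P_A)$ norm. We take $Y$ to be scalar; vector outcomes can be handled coordinatewise.

**Assumption 2.1 (Boundedness).** For a constant $B\ge1$, we have $|Y|\le B$ and $|f|\le B$. The proxies lie in $[0,1]^{d_W}$ and $[0,1]^{d_Z}$. Given $(A,X)$, the pair $(W,Z)$ has a density bounded above by $B$.

This density need not be smooth or bounded below.

## 3 Identification and bridge classes

Let $O'$ be an independent copy of $O$.

**Assumption 3.1 (Bridge existence).** There are integrable functions $h_0$ and $\varphi_0$ such that, for every bounded $q$,
$$
\mathbb E[Y-h_0(A,X,W)\mid A,X,Z]=0,\qquad
\mathbb E[\varphi_0(A,X,Z)\,q(A,X,W)]=\mathbb E\,q(A,X',W').\tag{2}
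$$

These are the two bridge equations of Bozkurt et al. (2026). Under the usual proxy independence and completeness conditions, $f(a)=\mathbb E\,h_0(a,X,W)$ (Miao et al., 2018). From now on we take this formula as the definition of $f$. The bridges need not be unique.

**Bridge classes.** Bozkurt et al. (2026) analyze bridges of the form $\theta(a,x)^\top\psi(w)$, with a head $\theta$ and a proxy feature map $\psi$. We use this form and allow an additional unstructured component.

- $\Theta$ is a finite set of heads with values in the unit ball of $\mathbb R^d$.
- $\Psi_W$ and $\Psi_Z$ consist of all $\mathbb R^d$-valued maps whose coordinates lie in the Hölder balls of radius $B$ and smoothness $\alpha>0$ and $\beta>0$, respectively.
- $\mathcal N_h$, $\mathcal N_\varphi$ and $\mathcal F$ are finite sets of functions of $(a,x,w)$, $(a,x,z)$ and $a$, all bounded by $B$.

The finite sets are arbitrary. They may be nets of neural classes, and they may be learned on an independent sample. Put
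$$
\mathcal H_h=\mathcal N_h+\Theta^\top\Psi_W,\qquad \mathcal H_\varphi=\mathcal N_\varphi+\Theta^\top\Psi_Z,
$$
$$
L=\log\big(n|\Theta||\mathcal N_h||\mathcal N_\varphi||\mathcal F|\big),\qquad \nu=\max\{4,\ d_W/\alpha,\ d_Z/\beta\}.
$$

**Approximation error.** Fix $f_*\in\mathcal F$, $h_*\in\mathcal H_h$, $\varphi_*\in\mathcal H_\varphi$ and a measurable function
$$
\mathrm{err}(a)\ge|f-f_*|(a)+\sup_x\int|h_0-h_*|(a,x,w)\,dw+\sup_x\int|\varphi_0-\varphi_*|(a,x,z)\,dz .
$$
Let $\kappa$ be any number with $\mathbb E\,\mathrm{err}(A)^2\le\kappa$.

## 4 Multiscale descent–ascent approach for the dose-response curve

The estimator compares candidates in pairs. Each comparison estimates a weighted average of $f$ in one pass over the data.

**Notation.** Arrange the data in $n$ pairs $(O_t,O_t')$. Write $[z]_\tau$ for $z$ clipped to $[-\tau,\tau]$, and set
$$
\Lambda=\log n,\qquad R=\Lambda^3,\qquad \lambda_n^2=\kappa+R^3\{L/n+(L/n^2)^{2/\nu}\}.
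$$
Constants $C,c_0>0$, and the meaning of "large $n$", depend only on $(B,d,d_W,d_Z,\alpha,\beta)$.

**Candidates.** Let $i_0$ be the least integer with $2^{i_0\nu}\ge L$. A Hölder ball of smoothness $s$ on $[0,1]^p$ has a sup-norm $\epsilon$-net of log-cardinality $O(\epsilon^{-p/s})$ (Kolmogorov and Tikhomirov, 1959). Hence $\Psi_W$ and $\Psi_Z$ have $2^{-i_0}$-nets of log-cardinality at most $CL$.

A candidate $c$ consists of a curve $f_c\in\mathcal F$ and bridges $h_c\in\mathcal H_h$, $\varphi_c\in\mathcal H_\varphi$ whose proxy features lie in these nets, together with their heads $\theta_c^h,\theta_c^\varphi$. There are at most $e^{CL}$ candidates.

**Multiscale features.** Fix two candidates $c,c'$ and an accuracy $\lambda=2^{-I}\le1$. A *level* is a pair $\ell=(h,i)$ or $\ell=(\varphi,i)$, where $i=0$ or $i_0\le i\le I$. Its weight is $\omega_\ell=2^{-i}$ and its size is $k_\ell=2^{i\nu}$.

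Partition the $w$-cube into dyadic cubes of side $2^{-\lceil i/\alpha\rceil}$. Let $\mathbf b_i(w)$ list an orthonormal basis of the piecewise polynomials of degree less than $\alpha$, each supported on one cube. Define
$$
u_{(h,0)}=\frac{(h_c,h_{c'})}{2B(1+\sqrt d)},\qquad u_{(h,i)}=\frac{(\theta^h_c,\theta^h_{c'})}{\sqrt2}\otimes\mathbf b_i\quad(i\ge i_0).
$$
Define $u_{(\varphi,i)}$ in the same way, using $z$ and $\beta$. Place the levels in orthogonal blocks of one Euclidean space. A vector $y$ in this space defines the functions $y^\ell(o)=\omega_\ell\langle y,u_\ell(o)\rangle$.

Write $\ell\sim m$ if the two levels belong to opposite routes and $\omega_\ell\omega_m\ge\lambda$. Put
$$
\mathcal E_\ell=\omega_\ell^2\sqrt{1+k_\ell/L},\qquad \mu_\ell=\min\{\omega_\ell\sqrt{k_\ell},\ \omega_\ell^2/\lambda\}.
$$
Call $\ell$ *coarse* if $\mu_\ell=\omega_\ell\sqrt{k_\ell}$, and *fine* otherwise. The clipping thresholds are
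$$
\tau_{\ell m}=R\mu_m\quad(m\text{ coarse}),\qquad \tau_{\ell m}=R^2\omega_\ell\mathcal E_m/\lambda\quad(m\text{ fine}).
$$
We write $\tau_{0m}$ for the threshold with $\ell=(\varphi,0)$.

**Descent–ascent averages.** Fix a set $S$ of treatments and a function $g$ with $|g|\le1$. Keep the $N$ pairs with $A_t\in S$ and renumber them. Let $\eta=1/(N\lambda)$. Let $\sigma_\ell=1$ on the $h$-route and $\sigma_\ell=-1$ on the $\varphi$-route. Starting from $v_0=0$, iterate
$$
v_t=v_{t-1}+\eta\, g(A_t)\sum_\ell\omega_\ell u_\ell(O_t)\Big\{\mathbf 1_{\{\sigma_\ell=-1\}}Y_t+\sigma_\ell\sum_{m\sim\ell}\big[v_{t-1}^m(O_t)\big]_{\tau_{\ell m}}\Big\}.\tag{3}
$$
The estimate of $\mathbb E[g(A)f(A)\mid A\in S]$ is
$$
\hat\vartheta=\frac1N\sum_{t=1}^N g(A_t)\sum_{m:\,\sigma_m=1}\big[v_{t-1}^m(A_t,X_t',W_t')\big]_{\tau_{0m}}.\tag{4}
$$
The iterates are never projected. Their norm may be large, and they need not approximate either bridge.

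**Final selection.** For each ordered pair $(c,c')$ and each integer $j$ with $1/n\le2^j\le2B$, take
$$
S=\{|f_c-f_{c'}|>2^j\},\qquad g=\operatorname{sign}(f_c-f_{c'}).
$$
If $N<n\lambda_n^2$, give $(c,c',j)$ the score zero. Otherwise let $\lambda$ be the least power of two with $\lambda\ge\lambda_n\sqrt{n/N}$, and assign the score
$$
\sqrt{N/n}\ \Big|\hat\vartheta-\frac1N\sum_{t=1}^Ng(A_t)f_c(A_t)\Big|.
$$
Let $\hat c$ minimize the largest score over $(c',j)$, and return $\hat f=f_{\hat c}$.

## 5 Error analysis

**Theorem 5.1 (Population dose-response error bound).** Suppose Assumptions 2.1 and 3.1 hold. For large $n$, with probability at least $1-n^{-2}$,
$$
\|\hat f-f\|^2\le C\Lambda^7\lambda_n^2\le C(\log n)^{16}\Big\{\kappa+\frac Ln+\Big(\frac L{n^2}\Big)^{2/\nu}\Big\}.
$$

To compare with (1), suppose $d_W/\alpha=d_Z/\beta=\nu$ and $L\le n$. The usual bound on the Rademacher terms in (1) is then $\sqrt{L/n}+n^{-1/\nu}$. Up to logarithms, Theorem 5.1 squares the first term and raises the second to a power between two and four. It also removes the first-stage approximation error.

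For purely neural classes, take $\Theta=\{0\}$. The rate is then $\kappa+L/n$, and the proxies may lie in arbitrary spaces (Remark B.5).

The next result removes the need to know $\kappa$. It also covers cases in which (1) is smaller, for example when only one route is well specified.

**Corollary 5.2 (Tuning and comparison).** Let $\varrho=\Lambda^4\lambda_n$. Under the same assumptions, each of the following holds with probability at least $1-1/n$ for large $n$.

(i) An estimator that does not use $\kappa$ has error at most $10\varrho$.

(ii) Given $\kappa$ and a DR-PCL-Net estimate from an independent sample, there is an estimator $\hat f^+$ with
$$
\|\hat f^+-f\|\le\min\{\|\hat f^{\rm DR}-f\|,\ 5\varrho\}.
$$

**Optimality.** Let $\mathcal P_M$ be the following model. There are no covariates and $2M$ treatments. Assumptions 2.1 and 3.1 hold with $h_0=\theta_h(a)^\top\psi_W(w)$ and $\varphi_0=\theta_\varphi(a)^\top\psi_Z(z)$. The heads are arbitrary maps into the unit ball, $\psi_W\in\Psi_W$ and $\psi_Z\in\Psi_Z$. We take $d\ge3$ and $B$ sufficiently large. Nets for this model have $L\le CM\log n$.

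**Theorem 5.3 (Minimax rate).** For $2\le M\le n$ and large $n$,
$$
c_0\Big\{\frac Mn+\Big(\frac M{n^2}\Big)^{2/\nu}\Big\}\le\inf_{\tilde f}\sup_{\mathcal P_M}\mathbb E\|\tilde f-f\|^2\le C(\log n)^{17}\Big\{\frac Mn+\Big(\frac M{n^2}\Big)^{2/\nu}\Big\}.
$$
The lower bound holds even among causal models in which the confounder takes at most two values and both proxies are complete. If $\nu>4$, then also
$$
\inf_{\tilde f}\sup_{\mathcal P_M}\max_a\ \mathbb E\{\tilde f(a)-f(a)\}^2\ge c_0(M/n)^{4/\nu}.
$$

The lower bounds extend to any head class that can interpolate arbitrary values at $2M$ treatments. If $\nu>4$ and $M=n^x$ with $0<x<1$, the curve can be estimated polynomially faster than its hardest single value. The gain comes from sharing the proxy features across treatments.

**Corollary 5.4 (Smooth doses).** Let $A\in[0,1]^p$. Suppose Assumptions 2.1 and 3.1 hold with bridges of the form above, whose heads lie in a Hölder ball of smoothness $\gamma$. Up to logarithms, the squared error
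$$
n^{-2\gamma/(2\gamma+p)}+n^{-4/(\nu+p/\gamma)}
$$
is attainable. When $\nu\le4+p/\gamma$, this is the minimax rate of a randomized experiment (Stone, 1982).

Finally, consider the two projected errors that underlie (1):
$$
\mathcal R_h=\mathbb E\big(\mathbb E[\hat h-h_0\mid A,X,Z]^2\big),\qquad \mathcal R_\varphi=\mathbb E\big(\mathbb E[\hat\varphi-\varphi_0\mid A,X,W]^2\big).
$$
The fitted bridges are held fixed in these expectations. No sharper analysis of these errors can give Theorem 5.1.

**Proposition 5.5 (Projected errors need not vanish).** For every sample size and all estimators $\hat h,\hat\varphi$, some law in $\mathcal P_2$ satisfies $\mathbb P(\min\{\mathcal R_h,\mathcal R_\varphi\}\ge c_0)\ge1/5$.

Appendices A–C prove the upper bounds, and Appendix D proves the lower bounds.

## 6 Conclusion

A proximal dose-response curve can be estimated at a second-order rate without learning either conditional expectation operator. The rate depends only on the bridge and response classes, and its joint dependence on $n$, $L$ and $\nu$ is optimal up to logarithms.

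**Limitations and future work.** The selection step enumerates the candidates, so the estimator is not computationally efficient, and we report no experiments. Theorem 5.1 requires both bridges to be approximated. Its Hölder component also requires a bounded proxy density and a fixed width $d$. For smooth heads with $\nu>4+p/\gamma$, we do not know whether Corollary 5.4 is sharp. We have not optimized the logarithmic factors.

## A Background on martingale concentration

We use Freedman's (1975) inequality in the following form. Suppose real martingale differences are bounded by $b$ and their conditional variances sum to at most $V$. Then their sum is at most $C(\sqrt{Vx}+bx)$ with probability at least $1-e^{-x}$.

Let $\mathcal K$ be a closed, convex, symmetric subset of the unit ball of a Hilbert space, and put $|y|_{\mathcal K}=\sup_{z\in\mathcal K}\langle z,y\rangle$. The next proof uses the regret method of Rakhlin and Sridharan (2015).

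**Lemma A.1.** Suppose martingale differences $D_s$ satisfy, almost surely,
$$
\sum_s\mathbb E_{s-1}\|D_s\|^2\le T,\qquad \sum_s\sup_{\|z\|\le1}\mathbb E_{s-1}\langle z,D_s\rangle^2\le V,\qquad |D_s|_{\mathcal K}\le b.
$$
Then $|\sum_sD_s|_{\mathcal K}\le C(\sqrt T+\sqrt{Vx}+bx)$ with probability at least $1-2e^{-x}$.

*Proof.* Let $F(y)=\max_{z\in\mathcal K}\{\langle z,y\rangle-\sqrt T\|z\|^2/2\}$, with maximizer $z(y)$. Strong concavity gives
$$
F(y+D)-F(y)-\langle z(y),D\rangle\le\max_{z\in\mathcal K}\Big\{\langle z-z(y),D\rangle-\tfrac{\sqrt T}2\|z-z(y)\|^2\Big\}\le\min\Big\{\frac{\|D\|^2}{2\sqrt T},\,2|D|_{\mathcal K}\Big\}.
$$
Sum this along the partial sums. Since $F(0)=0$ and $|y|_{\mathcal K}\le F(y)+\sqrt T/2$, there are predictable $z_s\in\mathcal K$ with
$$
\Big|\sum_sD_s\Big|_{\mathcal K}\le\frac{\sqrt T}2+\sum_s\langle z_s,D_s\rangle+\sum_s\min\Big\{\frac{\|D_s\|^2}{2\sqrt T},2b\Big\}.
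$$
Freedman's inequality bounds the first sum. The terms of the second sum lie in $[0,2b]$. Their conditional means sum to at most $\sqrt T/2$, so their conditional variances sum to at most $b\sqrt T$. A second application bounds that sum by $C(\sqrt T+bx)$. ∎

## B Error bound for the descent–ascent averages

Let $c_*$ be the candidate obtained from $(f_*,h_*,\varphi_*)$ by moving the proxy features to their nearest net points. In this appendix $N$ is fixed, $O$ is drawn conditionally on $A\in S$, and $O'$ is drawn unconditionally. The equations (2) still hold under this sampling. Constants may also depend on a fixed number $K\ge1$.

**Proposition B.1.** Let $N_0=\max\{L\lambda^{-2},\sqrt{L\lambda^{-\nu}}\}$. Suppose $c_*\in\{c,c'\}$, $\mathbb E\,\mathrm{err}(A)\le2\lambda$ and $R^3N_0\le N\le n$. For large $n$,
$$
\mathbb P\big(|\hat\vartheta-\mathbb E[gf]|>CR\lambda\big)\le e^{-KL}.
$$

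We assume these hypotheses throughout the appendix. They imply $\lambda\ge n^{-1/2}$, so there are at most $C\Lambda$ levels.

### B.1 Features and thresholds

Define a probability measure $Q$ as follows. The pair $(a,x)$ follows the average of the laws of $(A,X)$ and $(A,X')$, and $w,z$ are independent and uniform. The laws of $(A,X,W,Z)$ and $(A,X',W',Z')$ are both at most $2BQ$. Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $Q$.

For every $(a,x)$ and every point $o$, integration over the proxy of level $\ell$ gives
$$
\int\langle y,u_\ell\rangle^2\le\|y\|^2,\qquad \|u_\ell\|^2\le Ck_\ell,\qquad \int|\langle u_\ell,u_\ell(o)\rangle|\le C.\tag{5}
$$
The last two bounds hold because $\langle\mathbf b_i(w),\mathbf b_i(w')\rangle$ vanishes unless $w,w'$ share a cube, and is at most $C$ divided by the volume of that cube.

Let $q$ depend only on $(a,x)$ and the other proxy. Bound the joint proxy density by $B$ and integrate the two proxies separately. By (5),
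$$
\|\mathbb E[gqu_\ell]\|+\big|\mathbb E[gq\langle u_\ell,u_\ell(o)\rangle]\big|\le C\|q\|_1,\tag{6}
$$
$$
\|\mathbb E[q^2u_\ell u_\ell^\top]\|_{\rm op}\le C\|q\|_2^2,\qquad \operatorname{tr}\mathbb E[q^2u_\ell u_\ell^\top]\le Ck_\ell\|q\|_2^2.\tag{7}
$$

There are vectors $v_*$ on the $h$-route and $y_*$ on the $\varphi$-route, of norm at most $C\sqrt\Lambda$, such that for every dyadic $\epsilon\in[\lambda,1]$,
$$
\Big\|h_0-\sum_{\omega_m\ge\epsilon}v_*^m\Big\|_1+\Big\|\varphi_0-\sum_{\omega_m\ge\epsilon}y_*^m\Big\|_1\le C\epsilon.\tag{8}
$$
To construct $v_*$, represent $h_{c_*}$ at level zero. The difference between the proxy features of $h_*$ and $h_{c_*}$ is Hölder and has sup norm at most $C2^{-i_0}$. Its piecewise Taylor approximation $T_i$ at level $i$ has error at most $C2^{-i}$. Represent $(\theta^h_{c_*})^\top T_{i_0}$ at level $i_0$, and $(\theta^h_{c_*})^\top(T_i-T_{i-1})$ at each level $i>i_0$. This is possible because the partitions are nested. The polynomial factor at level $i$ has size at most $C2^{-i}$, so each block of $v_*$ has norm at most $C$. Finally, $\|h_0-h_*\|_1\le2\lambda$. The construction of $y_*$ is identical.

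**Lemma B.2 (Threshold inequalities).** If $\ell\sim m$, then
$$
L\mathcal E_\ell\mathcal E_m\le3\lambda^2N_0,\qquad \mu_\ell\tau_{\ell m}\le2R^2\lambda N_0/L,\qquad \lambda\tau_{\ell m}\le R^2\mathcal E_m.
$$

*Proof.* Since $\nu\ge4$ and $\omega_\ell\omega_m\ge\lambda$,
$$
\omega_\ell^2\omega_m^2\sqrt{k_\ell k_m}\le\lambda^{2-\nu/2}\le\lambda^2N_0/\sqrt L.\tag{9}
$$
The first claim follows from (9) and $(L+k_\ell)(L+k_m)\le L^2+3Lk_\ell k_m$. The third follows from the definitions.

For the second claim, we first show that $\mu_\ell^2\le\lambda N_0/L$ at every level. If $\ell$ is a level zero or $\nu\le6$, then
$$
\mu_\ell^2\le\min\{\omega_\ell^{-4},\omega_\ell^4/\lambda^2\}\le1/\lambda\le\lambda N_0/L.
$$
Otherwise $k_\ell\ge L$ and $\nu>6$, so
$$
\mu_\ell^2\le\lambda(\omega_\ell/\lambda)^3\le\lambda(\omega_\ell/\lambda)^{\nu/2}=\lambda\sqrt{\lambda^{-\nu}/k_\ell}\le\lambda N_0/L.
$$
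This proves the claim for coarse $m$. For fine $m$,
$$
\mu_\ell\tau_{\ell m}\le R^2\mu_\ell\mu_m+R^2\omega_\ell^2\omega_m^2\sqrt{k_\ell k_m}\big/(\lambda\sqrt L),
$$
and (9) completes the proof. ∎

Taking $\ell$ to be the level zero of the route opposite to $m$ gives, for every $m$,
$$
R^2L\mathcal E_m\le\lambda^2N.\tag{10}
$$

### B.2 Regular states

Call a vector $v$ *regular* if both of the following hold.

- **(R1)** For every level $m$ and every bounded function $z$, $\ |\int zv^m\,dQ|\le\max\{R\sqrt{\mathcal E_m}\|z\|_2,\ \lambda\|z\|_\infty\}$.
- **(R2)** For every coarse level $m$, $\ Q(|v^m|>R\mu_m)\le1/n$.

Condition (R1) allows tall spikes of small total mass.

**Lemma B.3 (Effect of clipping).** If $v$ is regular, $\ell\sim m$ and $\tau=\tau_{\ell m}$, then
$$
\|[v^m]_\tau\|_2^2\le R^2\mathcal E_m,\qquad \|v^m-[v^m]_\tau\|_1\le\lambda/\omega_\ell.
$$

*Proof.* With $z=[v^m]_\tau$, (R1) gives $\|z\|_2^2\le\int zv^m\,dQ\le\max\{R\sqrt{\mathcal E_m}\|z\|_2,\lambda\tau\}$. The first claim follows from Lemma B.2.

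Now take $z=\operatorname{sign}(v^m)\mathbf 1\{|v^m|>\tau\}$. The integral $H=\int zv^m\,dQ$ bounds the clipping error. If $m$ is fine, use $\|z\|_2^2\le H/\tau$ in (R1) to get $H\le\max\{R^2\mathcal E_m/\tau,\lambda\}=\lambda/\omega_\ell$. If $m$ is coarse, (R2) gives $\|z\|_2^2\le1/n$. Then (R1) and (10) give $H\le\lambda$. ∎

### B.3 Mean dynamics and noise

Summing over ordered pairs of levels, define
$$
Jy=\sum_{\ell\sim m}\sigma_\ell\omega_\ell\,\mathbb E[gu_\ell y^m],\qquad \Pi=\mathrm{Id}+\eta J.
$$
The matrix $J$ is skew-symmetric, because $\langle y',Jy\rangle=\sum_{\ell\sim m}\sigma_\ell\mathbb E[g\,y'^\ell y^m]$. By (5) and (6), $\|J\|_{\rm op}\le C$ and $\|Ju_\ell(o)\|\le C\omega_\ell$. Thus $\|\Pi\|_{\rm op}^2\le1+C\eta^2$. Since $N\eta^2\le1$ and $N\eta=1/\lambda$, for $t\le N$ we have
$$
\|\Pi^t\|_{\rm op}\le C,\qquad \|(\Pi^t-\mathrm{Id})u_\ell(o)\|\le C\omega_\ell/\lambda.\tag{11}
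$$

Let $\chi_s$ indicate that $v_0,\dots,v_{s-1}$ are all regular. Center the $(\ell,m)$ summand of the update (3) at its conditional mean, multiply it by $\chi_s$, and call the result $D_s^{\ell m}$. Treat each summand containing $Y_s$ in the same way. Since $|Y|\le B$, it obeys the same bounds as a summand in which $m$ is level zero. There are at most $C\Lambda^2$ such sequences. Let $D_s$ be their sum.

On $\{\chi_s=1\}$ we have $v_s-v_*=\Pi(v_{s-1}-v_*)+\eta\delta_s+D_s$. By the first equation in (2),
$$
\delta_s=\sum_{\ell:\,\sigma_\ell=-1}\omega_\ell\,\mathbb E\Big[gu_\ell\Big(h_0-\sum_{m\sim\ell}v_*^m\Big)\Big]+\sum_{\ell\sim m}\sigma_\ell\omega_\ell\,\mathbb E_{s-1}\Big[gu_\ell\big([v_{s-1}^m]_{\tau_{\ell m}}-v_{s-1}^m\big)\Big].
$$
Each term has norm at most $C\lambda$, by (6), Lemma B.3 and (8) with $\epsilon=\lambda/\omega_\ell$. Hence, on $\{\chi_t=1\}$,
$$
v_t-v_*=-\Pi^tv_*+\sum_{s\le t}\Pi^{t-s}(\eta\delta_s+D_s),\qquad \eta\sum_{s\le t}\|\delta_s\|\le C\Lambda^2.\tag{12}
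$$

**Lemma B.4 (Noise bound).** Let $t\le N$, let $G_1,\dots,G_t$ be deterministic linear maps into a Hilbert space, and let $\mathcal K$ be as in Appendix A. Suppose that, for some $k\ge1$,
$$
\|G_s\|_{\rm op}^2\le\frac C{\sqrt{1+k/L}},\qquad \|G_s\|_{\rm HS}^2\le\frac{Ck}{\sqrt{1+k/L}}.
$$
Suppose also that $|G_su_\ell(o)|_{\mathcal K}\le CR\omega_\ell/\lambda$ for every fine $\ell$ and every $o$. Then $|\sum_sG_sD_s|_{\mathcal K}\le C\Lambda^2$ with probability at least $1-n^{-4}e^{-KL}$.

*Proof.* We apply Lemma A.1 to each sequence $G_sD_s^{\ell m}$, with $x=(K+5)L$. By (7) and Lemma B.3, the conditional covariance of $D_s^{\ell m}$ has operator norm at most $\xi/N$ and trace at most $k_\ell\xi/N$, where
$$
\xi=CR^2\omega_\ell^2\mathcal E_m/(N\lambda^2).
$$
Now $L+\min\{k,k_\ell\}\le L\sqrt{(1+k/L)(1+k_\ell/L)}$. Lemma B.2 therefore gives
$$
T+VL\le C\xi\,\frac{L+\min\{k,k_\ell\}}{\sqrt{1+k/L}}\le\frac{CR^2L\mathcal E_\ell\mathcal E_m}{N\lambda^2}\le\frac{CR^2N_0}N\le C.
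$$
For coarse $\ell$, (5) gives $|G_su_\ell(o)|_{\mathcal K}\le C\sqrt{k_\ell}$. So $\omega_\ell|G_su_\ell(o)|_{\mathcal K}\le CR\mu_\ell$ at every level, and
$$
bL\le C\eta LR\mu_\ell\tau_{\ell m}\le CR^3N_0/N\le C.
$$
Each sequence thus contributes at most $C$. Sum over the sequences, and use $L\ge\log n$ in the union bound. ∎

### B.4 Proof of Proposition B.1

**Step 1: condition (R1) persists.** Fix $t\le N$ and a level $m$. Work in $L^2(Q)$, with
$$
G_sy=(\Pi^{t-s}y)^m/\sqrt{\mathcal E_m},\qquad \mathcal K=\{z:\ \|z\|_2\le1,\ \|z\|_\infty\le R\sqrt{\mathcal E_m}/\lambda\}.
$$
By (5) and (11), the norm conditions of Lemma B.4 hold with $k=k_m$.

For the remaining condition, write $\Pi^{t-s}u_\ell(o)=u_\ell(o)+(\Pi^{t-s}-\mathrm{Id})u_\ell(o)$. The second part contributes at most $C\omega_\ell/\lambda$, by (11). The first contributes only if $\ell=m$. In that case its contribution is at most $(R/\lambda)\,\omega_\ell\|\langle u_\ell,u_\ell(o)\rangle\|_1\le CR\omega_\ell/\lambda$.

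Lemma B.4 and (12) now give $|v_t^m/\sqrt{\mathcal E_m}|_{\mathcal K}\le C\Lambda^2\le R$ on $\{\chi_t=1\}$, outside an event of probability at most $n^{-4}e^{-KL}$. Rescaling $z$ turns this inequality into (R1).

**Step 2: condition (R2) persists.** Fix a coarse level $m$ and a point $o'$. Take $G_sy=(\Pi^{t-s}y)^m(o')/\mu_m$, $\mathcal K=[-1,1]$ and $k=1$. These functionals have norm at most $C$. A fine level $\ell$ differs from $m$, so (11) gives $|G_su_\ell(o)|\le C\omega_\ell/\lambda$. By Lemma B.4 and (12),
$$
\mathbb P\big(\chi_t=1,\ |v_t^m(o')|>R\mu_m\big)\le n^{-4}e^{-KL}.
$$
Integrate over $o'\sim Q$ and apply Markov's inequality. The probability that $\chi_t=1$ and (R2) fails at level $m$ is at most $n^{-3}e^{-KL}$.

Since $v_0$ is regular, a union bound over $t$ and $m$ shows that all iterates are regular with probability at least $1-e^{-KL}/2$. We work on this event below.

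**Step 3: the population average.** Define $\Gamma(y)=\sum_{m:\sigma_m=1}\mathbb E[g(A)y^m(A,X',W')]$. By (8), $|\Gamma(v_*)-\mathbb E[gf]|\le C\lambda$. The second equation in (2) gives
$$
\Gamma'(y):=\Gamma(y)+\langle y_*,Jy\rangle=\sum_{m:\,\sigma_m=1}\mathbb E\Big[g\,y^m\Big(\varphi_0-\sum_{\ell\sim m}y_*^\ell\Big)\Big].
$$
By (6) and (8), $\|\Gamma'\|\le C\Lambda\lambda$ and $|\Gamma'(u_\ell(o))|\le C\lambda$.

For $0\le s<N$, put
$$
G_sy=\eta\sum_{j=0}^{N-1-s}\Gamma(\Pi^jy)=-\langle y_*,(\Pi^{N-s}-\mathrm{Id})y\rangle+\eta\sum_{j=0}^{N-1-s}\Gamma'(\Pi^jy).
$$
The second expression follows by telescoping, since $\eta J=\Pi-\mathrm{Id}$. Using (11) and $\omega_\ell\ge\lambda$, we get $\|G_s\|\le C\Lambda$ and $|G_su_\ell(o)|\le C\Lambda\omega_\ell/\lambda$. So Lemma B.4 applies to $G_s/\Lambda$ with $k=1$. By (12),
$$
\Big|\frac1N\sum_{t=0}^{N-1}\Gamma(v_t-v_*)\Big|=\lambda\Big|-G_0v_*+\sum_{s=1}^{N-1}G_s(\eta\delta_s+D_s)\Big|\le C\Lambda^3\lambda.
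$$

**Step 4: the empirical average.** Consider one level $m$ in (4). By Lemma B.3, clipping changes each conditional mean by at most $C\lambda$. After multiplication by $\chi_t$, the summands have conditional variance at most $CR^2\mathcal E_m$ and size at most $\tau_{0m}$. By Freedman's inequality, with probability at least $1-n^{-4}e^{-KL}$, their centered average has absolute value at most
$$
C\big(\sqrt{R^2L\mathcal E_m/N}+\tau_{0m}L/N\big)\le C\lambda.
$$
The last inequality uses (10) and Lemma B.2. Sum over $m$ and combine with Step 3. ∎

**Remark B.5 (Arbitrary proxy spaces).** If $\Theta=\{0\}$, keep only the two levels zero and take $\nu=4$. Let $Q$ be the average of the laws of $(A,X,W,Z)$ and $(A,X',W',Z')$. Since $\|u_\ell\|\le1$, the bounds in (5) hold pointwise, and (6) and (7) need no density. Appendices B and C then apply to arbitrary proxy spaces, with
$$
\mathrm{err}(a)=|f-f_*|(a)+\mathbb E\big[|h_0-h_*|+|\varphi_0-\varphi_*|\,\big|\,A=a\big]+\mathbb E|h_0-h_*|(a,X',W').
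$$

## C From weighted averages to the dose-response curve

Expectations are now unconditional. Let $\|\cdot\|_n$ be the empirical norm on $A_1,\dots,A_n$. For a fixed function $q$ with $|q|\le2B$, Bernstein's inequality applied to $q^2$ gives
$$
\big|\|q\|_n-\|q\|\big|\le C\sqrt{L/n}\quad\text{with probability at least }1-e^{-KL}.\tag{13}
$$

**Proof of Theorem 5.1.** Fix $(c,c',j)$ with $c_*\in\{c,c'\}$, and let $\pi=\mathbb P(A\in S)$. Condition on the indicators $\mathbf 1\{A_t\in S\}$, and suppose (13) holds for $q=\mathbf 1_S$.

If $N<n\lambda_n^2$, then $\pi\le C\lambda_n^2$. Otherwise $\pi/4\le N/n\le4\pi$ for large $n$. In this case the hypotheses of Proposition B.1 hold, because
$$
\mathbb E[\mathrm{err}(A)\mid A\in S]\le\sqrt{\kappa/\pi}\le2\lambda,\qquad N\lambda^2\ge n\lambda_n^2\ge R^3L,\qquad N\lambda^{\nu/2}\ge n\lambda_n^{\nu/2}\ge R^3\sqrt L.
$$
The last chain uses $\nu\ge4$.

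Apply that proposition to $\hat\vartheta$ and Hoeffding's inequality to the average of $gf_c$. Since $|f-f_*|\le\mathrm{err}$ and $\lambda\sqrt{N/n}\le2\lambda_n$, the score is within $CR\lambda_n$ of
$$
\sqrt{N/n}\ \big|\mathbb E[g(f_*-f_c)\mid A\in S]\big|.\tag{14}
$$
For a large enough constant $K$, these statements hold for all such triples with probability at least $1-n^{-2}$.

For $c=c_*$, the quantity (14) is zero. So every score of $c_*$, and hence every score of $\hat c$, is at most $CR\lambda_n$. For the triple $(\hat c,c_*,j)$ with $N\ge n\lambda_n^2$, the quantity (14) is at least $2^j\sqrt\pi/2$. In both cases for $N$, we conclude that
$$
4^j\,\mathbb P_A(|\hat f-f_*|>2^j)\le CR^2\lambda_n^2.
$$
Summing over the at most $C\Lambda$ values of $j$ gives $\|\hat f-f_*\|^2\le4n^{-2}+C\Lambda R^2\lambda_n^2$. Finally, $\|f-f_*\|^2\le\kappa$. ∎

**Proof of Corollary 5.2.** For large $n$, Theorem 5.1 gives $\|\hat f-f\|\le\varrho$, and the right side of (13) is at most $\varrho/2$.

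For (i), we use Lepski's (1991) rule. Run the estimator with $\kappa_j=4^j/n$ for $j=0,1,\dots$, stopping once $\kappa_j\ge1$. This gives curves $\hat f_j$ and radii $\varrho_j$. Select the least $j$ such that $\|\hat f_j-\hat f_{j'}\|_n\le3\varrho_{j'}$ for all $j'\ge j$.

The claim is trivial if $\kappa>1$. Otherwise let $j_*$ be the least index with $\kappa_{j_*}\ge\kappa$. Apply Theorem 5.1 to each $j\ge j_*$, and (13) to all differences in $\mathcal F$. Then $j_*$ passes the test, so the selected curve has error at most $5\varrho_{j_*}\le10\varrho$.

For (ii), clip $\hat f^{\rm DR}$ to $[-B,B]$, which cannot increase its error. Return it if $\|\hat f^{\rm DR}-\hat f\|_n\le3\varrho$, and return $\hat f$ otherwise. Apply (13) to its differences with the members of $\mathcal F$. In the first case, its error is at most $5\varrho$. In the second case, its error exceeds $\varrho\ge\|\hat f-f\|$. ∎

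**Proof of the upper bounds in Theorem 5.3 and Corollary 5.4.** Take $\mathcal N_h=\mathcal N_\varphi=\{0\}$. For $\mathcal P_M$, use $1/n$-nets of the heads and curves, so that $L\le CM\log n$ and $\kappa\le Cn^{-2}$. The failure event adds at most $4B^2n^{-2}$ to the risk.

For smooth heads, $f(a)=\theta_h(a)^\top\mathbb E\psi_W(W)$ is also Hölder of order $\gamma$. Nets of radius $\epsilon$ give $L=O(\epsilon^{-p/\gamma}+\log n)$ and $\kappa=O(\epsilon^2)$. Choose $\epsilon=\max\{n^{-\gamma/(2\gamma+p)},n^{-2/(\nu+p/\gamma)}\}$. ∎

## D Lower bounds

We combine Assouad's method with a coincidence argument of the kind used in sparse uniformity testing (Paninski, 2008).

### D.1 Two families of causal models

Let $A=(l,s)$ be uniform on $\{1,\dots,M\}\times\{\pm1\}$, and fix signs $t_1,\dots,t_M$. On either proxy cube $[0,1]^p$, put $\zeta(x)=\sqrt2\cos(\pi x_1)$.

Divide the cube into $k^p$ equal subcubes. On each, place a rescaled copy of a fixed smooth, nonzero, compactly supported bump with integral zero and sup norm at most one. Multiply each copy by its own sign, and call the sum $\Delta$. The number $v=\int\Delta^2\in(0,1]$ does not depend on $k$ or on the signs.

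Let $\delta\le1/2$ and $U,Y\in\{\pm1\}$. The densities below are those of $(U,W,Z,Y)$ given $A=(l,s)$, relative to the uniform probability measure.

**Scenario A: rough outcome bridge.** Take the density
$$
\Big\{1+\frac{u\Delta(w)}2\Big\}\Big\{1+\frac{us(\zeta(z)-t_l)}8\Big\}\Big\{1+y\delta\Big(u+\frac{st_l}8\Big)\Big\},
$$
with
$$
h_0=\delta\Big(\frac{2\Delta(w)}v+\frac{st_l}8\Big),\qquad \varphi_0=1+t_l\zeta(z),\qquad f=\frac{\delta st_l}8.
$$

**Scenario B: rough treatment bridge.** Take the density
$$
\Big\{1+\frac{us(\Delta(z)+\delta v)}2\Big\}\Big\{1+\frac{u\zeta(w)+t_ly(u-s\delta v/2)}8\Big\},
$$
with
$$
h_0=t_l\Big(\zeta(w)-\frac{s\delta v}{16}\Big),\qquad \varphi_0=1-\delta\Delta(z),\qquad f=-\frac{\delta vst_l}{16}.
$$

In both scenarios $U$ is marginally uniform, $W\perp(A,Z)\mid U$ and $Y\perp Z\mid(U,A)$. Generate $Y^{(a)}$ from the conditional law of $Y$ given $(a,U,W)$, using independent noise. Then $Y^{(a)}\perp A\mid U$ and $\mathbb EY^{(a)}=f(a)$. Both proxies are complete, since each has different conditional laws at the two values of $U$.

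Direct integration gives $\mathbb E[h_0\mid U,A]=\mathbb E[Y\mid U,A]$ and $\int\varphi_0\,p(z,u\mid a)\,dz=1$. These two identities imply (2).

Every bridge above is a combination of $1$, $\zeta$ and $\delta\Delta$ with bounded coefficients. For large $B$, the laws therefore lie in $\mathcal P_M$, provided $\delta\le k^{-\alpha}$ in Scenario A and $\delta\le k^{-\beta}$ in Scenario B.

Call the subcube containing the argument of $\Delta$ the *cell* of an observation. The cell is uniform and independent of $A$, whatever the signs. Given the cell, the law of the observation involves no bump sign except that cell's. Averaging over $u$ and over this sign gives the densities
$$
1+y\delta s\,\zeta(z)/8\quad\text{(Scenario A)},\qquad 1+s\delta v\,\zeta(w)/16\quad\text{(Scenario B)}.\tag{15}
$$
Neither depends on $t_l$.

### D.2 Proof of the lower bounds in Theorem 5.3

Suppose $\nu>4$. Use the scenario whose proxy attains the maximum defining $\nu$, and let $p$ be that proxy's dimension. Put $\delta=k^{-p/\nu}/2$, and draw all signs independently and uniformly.

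Given the treatments, the cells and $(t_1,\dots,t_M)$, observations in different cells are independent. By (15), flipping $t_l$ leaves their law unchanged unless an observation with index $l$ shares its cell with another observation. The total variation distance between the two mixtures is therefore at most $(2n)^2/(Mk^p)$.

Choose $k=\lceil(8n^2/M)^{1/p}\rceil$, so that this distance is at most $1/2$. Every estimator then gets the sign of each $f(l,s)$ wrong with probability at least $1/4$. Its Bayes risk is at least a constant multiple of $\delta^2\asymp(M/n^2)^{2/\nu}$.

For the term $M/n$, let $U$ be constant, let the proxies be independent uniform noise, and let $Y\in\{\pm1\}$ have mean $t_l\sqrt{M/n}/8$. Then $h_0=f$ and $\varphi_0=1$. Flipping one sign costs Kullback–Leibler divergence at most $6/64$. Pinsker's inequality and the same argument give risk at least $c_0M/n$. When $\nu=4$, this term dominates the other.

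For the pointwise bound, use the scenario only at $l=1$. At all other treatments, let $(W,Z,Y)$ be uniform, with $h_0=0$ and $\varphi_0=1$. The marginal law of $W$ is still uniform, so (2) holds. Only coincidences within $l=1$ are informative, and they have probability at most $(2n/M)^2/k^p$. Taking $k=\lceil(8n^2/M^2)^{1/p}\rceil$ gives $\delta^2\asymp(M/n)^{4/\nu}$. ∎

### D.3 Proof of Proposition 5.5

Use the observed law of Scenario A at $l=1$ and that of Scenario B at $l=2$. Draw all signs independently, and take $\delta=k^{-\max\{\alpha,\beta\}}/2$. The marginal law of $W$ is uniform, so (2) holds and the law lies in $\mathcal P_2$.

Choose $k$ so large that, with probability at least $4/5$, no two observations with the same index share a cell. On this event the data are independent of $(t_1,t_2)$, by (15).

At $a=(1,1)$, put $I_0=\int\hat\varphi\,dz$ and $I_1=\int\hat\varphi\zeta\,dz$. Then
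$$
p(w\mid a)\,\mathbb E[\hat\varphi-\varphi_0\mid a,w]=(I_0-1)+\Delta(w)(I_1-t_1I_0)/16.
$$
The two terms are orthogonal in $L^2(dw)$, and $p(w\mid a)\le2$. Since $I_1-t_1=(I_1-t_1I_0)+t_1(I_0-1)$, it follows that $\mathcal R_\varphi\ge c_0(I_1-t_1)^2$.

At $a=(2,1)$, put $I_2=\int\hat h\zeta\,dw$. Here $Z$ is uniform, and $\mathbb E[\hat h-h_0\mid a,z]$ equals a constant plus $\Delta(z)(I_2-t_2)/16$. Hence $\mathcal R_h\ge c_0(I_2-t_2)^2$.

With probability at least $\frac45\cdot\frac14$, we have both $I_1t_1\le0$ and $I_2t_2\le0$. Both projected errors are then at least $c_0$. This probability is an average over the signs, so some fixed choice of signs attains it. ∎
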